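# APPROXIMATING THE BEST COLUMN PAVING FOR THE RANDOMIZED BLOCK GAUSS-SEIDEL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Randomized Block Gauss-Seidel Method (RBGS) solves a full-column-rank least-squares problem using a paving, a partition of the columns into disjoint blocks. This paper studies how well the paving can be chosen. Let $\lambda_k$ be the best per-epoch convergence rate among pavings with at most $k$ columns per block. We give a deterministic algorithm, polynomial in the size of a rational input for every $k$, that finds such a paving with rate at least $(\lambda_k/100)^{O(\log^2 k)}$. This bound involves neither the dimensions of the matrix nor its smallest singular value. A randomized version gives a guarantee of the same form and is much faster for small blocks. We also prove that the exponent cannot be made constant unless P = NP, and cannot be made $o(\log k/\log\log k)$ unless NP has deterministic algorithms of running time $N^{O(\log\log N)}$.

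## 1. INTRODUCTION

Each iteration of RBGS draws one block of columns of $A$ and minimizes $\|Ax-b\|_2$ over the corresponding unknowns. With blocks of one column, this is the Randomized Gauss-Seidel Method (RGS) of Leventhal and Lewis [LL10]. Wu [Wu18] studies RBGS for a given paving with well-conditioned blocks and obtains a rate proportional to $\sigma_{\min}^2(A)$. That paper closes by asking whether other ways of selecting blocks can reduce this dependence.

The paving can remove the dependence entirely. Let $J$ be the $k\times k$ all-ones matrix, and let $A$ be a direct sum of copies of $I-(1-\varepsilon)J/k$, with its columns shuffled. Then $\sigma_{\min}(A)=\varepsilon$. The paving that recovers the summands has per-epoch rate $1$, while every paving that splits a summand has rate at most $2k\varepsilon^2$. In this example the summands are visible in the zero pattern. In general the blocks of a good paving interact, and there are exponentially many pavings to examine.

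**Contribution.** We prove upper and lower bounds on how closely an efficient algorithm can approach the best paving.

- Given $\lambda$, one can compute in polynomial time a single paving that refines every paving of rate at least $\lambda$. If one of those has blocks of size at most $k$, the computed paving has rate at least $(\lambda/36)^{O(\log^2k)}$ (Theorem 2).
- When such a paving exists, a guarantee of the same form can be reached in randomized time $(\operatorname{nnz}(A)+n^2)(2/\lambda)^{O(\log^2k)}$, up to a factor polynomial in the bit length of an entry and in $\log m$ (Theorem 3).
- Under a standard complexity assumption, the exponent must be at least of order $\log k/\log\log k$. It is also NP-hard to distinguish a best rate near $1$ from a best rate near $0$ (Theorem 4 and Corollary 3).

The exponents differ by a factor of order $\log k\log\log k$, and we do not close this gap. The results concern disjoint blocks and are theoretical. The constants are large, and we report no experiments.

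### 1.1. Model and Notation

Throughout, $A$ is a real $m\times n$ matrix of full column rank, $H=A^*A$, and $x_*$ minimizes $\|Ax-b\|$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\kappa(A)$ for the condition number, and $\operatorname{nnz}(A)$ for the number of nonzero entries. In algorithmic statements $A$ is rational, and "polynomial time" refers to bit complexity.

For $\tau\subseteq[n]$, the matrix $A_\tau$ consists of the columns in $\tau$. The vector $x_\tau\in\mathbb R^n$ agrees with $x$ on $\tau$ and is zero elsewhere. The indicator vector of $\tau$ is $\mathbf 1_\tau$. The entrywise product is $y\circ x$, and powers of vectors are entrywise.

A *paving* is a partition of $[n]$, and its *width* is the size of its largest block. A paving $Q$ *refines* $P$ if each block of $Q$ lies in a block of $P$.

**Definition 1.** The *rate* of a paving $P$ is
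$$\lambda(P)=\min_{x\ne0}\frac{\|Ax\|^2}{\sum_{\tau\in P}\|Ax_\tau\|^2}.\tag{1}$$
The largest rate of a paving of width at most $k$ is denoted $\lambda_k$.

If $D_P$ is the block diagonal part of $H$, then $\lambda(P)$ is the smallest eigenvalue of $D_P^{-1}H$. Let $\Lambda(P)$ be the largest. The ratio $\operatorname{cond}(P)=\Lambda(P)/\lambda(P)$ is the condition number after block Jacobi preconditioning. Every paving satisfies $\kappa(A)^{-2}\le\lambda(P)\le1\le\Lambda(P)$.

We always take $2\le k\le n$ and put
$$\ell=\lceil\log_2(2k)\rceil .$$

### 1.2. Organization

The rest of this section reviews earlier results and describes the algorithm. Section 2 proves its guarantee. Section 3 gives the faster version, and Section 4 proves the hardness results. Section 5 lists open problems.

### 1.3. Related Works

**1.3.1. The rate of RBGS.** Given a paving with $s$ blocks, RBGS draws a block $\tau$ uniformly and independently. It then adds $A_\tau^\dagger(b-Ax)$ to the coordinates of $x$ in $\tau$. Definition 1 is justified by the following result.

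**Theorem 1** (from [GR15] and [TVW+17, Section 2.1 and Proposition 3.3])**.** *For every $x_0$, the iterates of RBGS satisfy*
$$\mathbb E\|A(x_t-x_*)\|^2\le\bigl(1-\lambda(P)/s\bigr)^t\,\|A(x_0-x_*)\|^2 .$$
*For some $x_0\neq x_*$, the left side is at least $(1-\lambda(P)/s)^{2t}\|A(x_0-x_*)\|^2$.*

An *epoch* consists of $s$ iterations. For width at most $k$, forming and factoring $D_P$ takes $O(k\operatorname{nnz}(A)+nk^2)$ arithmetic operations. An epoch then takes $O(\operatorname{nnz}(A)+nk)$ operations in expectation, whatever the number of blocks. Hence $\lambda(P)$ is the appropriate quantity for comparing pavings of a given width.

**1.3.2. Pavings with well-conditioned blocks.** The analyses in [NT14, NZZ15, Wu18] use pavings whose blocks have controlled singular values. Such pavings follow from the solution of the Kadison–Singer problem [MSS15] and can be computed in polynomial time [JSS26].

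They cannot remove the dependence on $\sigma_{\min}(A)$. If $\sigma_{\min}^2(A_\tau)\ge\alpha$ for every block, then (1) gives $\lambda(P)\le\sigma_{\min}^2(A)/\alpha$. For unit columns, this is only $1/\alpha$ times the rate of RGS. A large gain requires placing nearly dependent columns together.

Randomly sampled blocks can remove the effect of large singular values [TVW+17, DNRY25]. The resulting general bounds still involve the smallest one.

**1.3.3. Choosing the partition.** Heuristics for this task appear in the literature on coordinate descent [TBG14, NLS22] and on preconditioning [VSS14]. Demmel [Dem23] compares block Jacobi with the best block diagonal scaling for a given partition. Jambulapati et al. [JLM+23] compute near-optimal preconditioners from prescribed convex families, including diagonal matrices. We know of no published approximation guarantee for choosing the partition of a general matrix.

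### 1.4. The Merging Algorithm

**1.4.1. Deriving the Algorithm.** For $y\in\mathbb R^n$, define
$$\nu(y)=\max_{x\ne0}\frac{\|A(y\circ x)\|}{\|Ax\|}.$$
This is a norm, and directly from the definition,
$$\nu(\mathbf 1)=1,\qquad \nu(y\circ y')\le\nu(y)\nu(y'),\qquad \nu(y)\le\kappa(A)\|y\|_\infty.\tag{2}$$
By (1), each block $\tau$ of a paving $P$ satisfies
$$\nu(\mathbf 1_\tau)\le\lambda(P)^{-1/2}.\tag{3}$$

A good paving can therefore separate two columns only if some zero-one vector of small norm separates them. We relax the values $\{0,1\}$ to $[0,1]$, which makes this condition convex.

**Definition 2.** Let $\sigma,\sigma'$ be distinct blocks of a paving $Q$. A *separator* for them is a vector $y\in[0,1]^n$ that is constant on every block of $Q$, equals $1$ on $\sigma$, and equals $0$ on $\sigma'$.

A *separation test* with parameter $\lambda$ must accept the pair if some separator has $\nu(y)\le\lambda^{-1/2}$. It must reject the pair if no separator has $\nu(y)\le2\lambda^{-1/2}$. Otherwise it may give either answer.

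**Algorithm 1** (Merging). Input: $A$ and a rational $\lambda\in(0,1]$.

1. Let $Q$ be the paving into single columns.
2. Apply the separation test to every pair of blocks of $Q$.
3. If a pair is rejected, merge that pair and return to step 2. Otherwise output $Q$.

## 2. ANALYSIS OF THE MERGING ALGORITHM

### 2.1. Main result

**Theorem 2.** *Algorithm 1 can be implemented in deterministic polynomial time. Its output $Q$ refines every paving $P$ with $\lambda(P)\ge\lambda$. If one such $P$ has width at most $k$, then $Q$ has width at most $k$ and*
$$\lambda(Q)\ge(\lambda/36)^{2\ell^2}.$$

We use two lemmas. The first implements the test.

**Lemma 1.** *A separation test can be carried out in polynomial time.*

*Proof.* Parametrize the separators by their values on the other $j=|Q|-2$ blocks. Let $\mathcal K\subseteq[0,1]^j$ be the set on which $\nu(y)\le2\lambda^{-1/2}$. With $Y=\operatorname{diag}(y)$, a Schur complement shows that this inequality is equivalent to
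$$\begin{pmatrix}(4/\lambda)H&YH\\ HY&H\end{pmatrix}\succeq0 .$$
The matrix is rational and affine in $y$. Symmetric Gaussian elimination either confirms that it is positive semidefinite or finds a vector on which its quadratic form is negative. This gives an exact polynomial-time separation oracle for $\mathcal K$. It also settles the case $j=0$.

Suppose that a separator $y_0$ has $\nu(y_0)\le\lambda^{-1/2}$. By (2), $\mathcal K$ contains all separators with $\|y-y_0\|_\infty\le1/\kappa(A)$. Its volume is therefore at least $\kappa(A)^{-n}$.

Given an exact separation oracle and $v>0$, the ellipsoid method either finds a point of $\mathcal K$ or certifies that its volume is less than $v$. Its running time is polynomial in the input size and $\log(1/v)$ [GLS88, Section 3.2]. Since $\log\kappa(A)$ is polynomially bounded in the input size, we may take $v\le\kappa(A)^{-n}$. Accept exactly when a point is found. ■

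The second lemma passes from pairs of blocks to many blocks at once. For zero-one separators, one would repeatedly halve the support of a vector, as in the usual proof of the minimum distance of Reed–Muller codes. For fractional separators, we replace the support size by a potential that splits additively.

**Lemma 2.** *Suppose that every pair of blocks of $Q$ has a separator $y$ with $\nu(y)\le M$ and $\nu(\mathbf 1-y)\le M$, where $M\ge1$. If $x$ is supported on at most $k$ blocks of $Q$, then*
$$\max_{\sigma\in Q}\|Ax_\sigma\|\le2\,(2M)^{2\ell(\ell-1)}\,\|Ax\| .$$

*Proof.* Assume $x\neq0$ and define
$$a_\sigma(x)=\|Ax_\sigma\|,\qquad a(x)=\max_\sigma a_\sigma(x),\qquad \Psi(x)=\sum_\sigma\left(\frac{a_\sigma(x)}{a(x)}\right)^{1/\ell}.$$
Then $1\le\Psi(x)\le k$. Call $x$ *concentrated* if all blocks but one satisfy $a_\sigma(x)<2^{-\ell}a(x)$. Since $k\le2^{\ell-1}$, the triangle inequality gives
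$$a(x)\le2\|Ax\|\quad\text{for concentrated }x.\tag{4}$$

Suppose that $x$ is not concentrated. Choose distinct blocks $\sigma,\sigma'$ with $a_\sigma(x)=a(x)$ and $a_{\sigma'}(x)\ge2^{-\ell}a(x)$. Let $y$ be their separator, and put
$$x'=y^\ell\circ x,\qquad x''=(\mathbf 1-y)^\ell\circ x .$$
Neither vector has larger support than $x$. Moreover $a(x')=a(x)$ and $a(x'')\ge2^{-\ell}a(x)$.

On each block $\rho$, the vector $y$ takes a single value in $[0,1]$. Hence
$$a_\rho(x')^{1/\ell}+a_\rho(x'')^{1/\ell}=a_\rho(x)^{1/\ell}.$$
Summing over $\rho$ and dividing by $a(x)^{1/\ell}$ yields
$$\Psi(x')+\tfrac12\Psi(x'')\le\Psi(x).$$
So one of the two vectors, say $\tilde x$, has $\Psi(\tilde x)\le\frac23\Psi(x)$. By (2), $\|A\tilde x\|\le M^\ell\|Ax\|$, and therefore
$$\frac{a(x)}{\|Ax\|}\le(2M)^\ell\,\frac{a(\tilde x)}{\|A\tilde x\|}.\tag{5}$$

Replace $x$ by $\tilde x$ and repeat. Since $\Psi\ge1$, a concentrated vector is reached after at most $\log_{3/2}k\le2(\ell-1)$ replacements. Combining (4) and (5) proves the lemma. ■

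*Proof (of Theorem 2).* There are fewer than $n$ merges, so there are at most $n^3$ tests. Lemma 1 gives the running time.

Fix $P$ with $\lambda(P)\ge\lambda$. The initial paving refines $P$. Suppose that the current paving does, and that $\sigma\subseteq\tau\in P$ while $\sigma'\not\subseteq\tau$. Then $\mathbf 1_\tau$ is a separator for $\sigma,\sigma'$, and by (3) the test accepts. Merges thus occur only inside blocks of $P$, so the output refines $P$.

At termination, every pair has a separator with $\nu(y)\le2\lambda^{-1/2}$. Then $\nu(\mathbf 1-y)\le3\lambda^{-1/2}$, so Lemma 2 applies with $(2M)^2=36/\lambda$.

Now let $P$ have width at most $k$, and let $x\in\mathbb R^n$. Each $x_\tau$ with $\tau\in P$ is supported on at most $k$ blocks of $Q$. Hence
$$\sum_{\sigma\in Q}\|Ax_\sigma\|^2\le4k\left(\frac{36}\lambda\right)^{2\ell(\ell-1)}\sum_{\tau\in P}\|Ax_\tau\|^2\le\frac{4k}{\lambda}\left(\frac{36}\lambda\right)^{2\ell(\ell-1)}\|Ax\|^2 .$$
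Finally, $4k/\lambda\le(36/\lambda)^{2\ell}$. ■

### 2.2. Interpreting the Result

The optimal rate need not be known in advance. The same procedure also approximates the best block Jacobi preconditioner.

**Corollary 1.** *Given $A$ and $k$, one can find in deterministic polynomial time pavings $Q$ and $Q'$ of width at most $k$ such that*
$$\lambda(Q)\ge(\lambda_k/100)^{2\ell^2},\qquad \operatorname{cond}(Q')\le\Bigl(100\min_P\operatorname{cond}(P)\Bigr)^{2\ell^2}.$$
*The minimum is over pavings of width at most $k$.*

*Proof.* Run Algorithm 1 for $\lambda=1,\frac12,\frac14,\dots$ until $\lambda\le\kappa(A)^{-2}$. This requires polynomially many runs. Keep the outputs of width at most $k$.

Let $P$ be any paving of width at most $k$. One run has $\lambda(P)/2<\lambda\le\lambda(P)$. Its output $Q$ refines $P$ and has $\lambda(Q)\ge(\lambda(P)/72)^{2\ell^2}$. By Cauchy–Schwarz, $D_P\preceq kD_Q$. Thus $\Lambda(Q)\le k\Lambda(P)$ and
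$$\operatorname{cond}(Q)\le k\,(72\operatorname{cond}(P))^{2\ell^2}.$$

For each of the two objectives, select an output that is within a factor $2$ of the best one kept. This can be done by bisection and semidefiniteness tests. The extra factors are absorbed because $2k\le2^\ell\le(100/72)^{2\ell^2}$ for $\ell\ge2$. ■

Consider a family of matrices that admit pavings of bounded width on which RBGS converges in $O(\log(1/\varepsilon))$ epochs. By Theorem 1 and Corollary 1, the computed pavings also achieve $O(\log(1/\varepsilon))$ epochs. This holds however quickly $n$ grows or $\sigma_{\min}(A)$ decreases.

Some power of $\lambda$ must be lost by a paving that refines all good pavings. For $K>1$, define
$$G_r=\left[\frac12\begin{pmatrix}1+K&1-K\\1-K&1+K\end{pmatrix}\right]^{\otimes r},\tag{6}$$
with columns indexed by $\{0,1\}^r$. Splitting the columns by any one bit gives a paving of width $k=2^{r-1}$ and rate $\lambda=2/(1+K^2)$. The only common refinement of these $r$ pavings consists of single columns. Its rate is $\lambda^r=\lambda^\ell$, because $\sigma_{\min}(G_r)=1$ and every column has squared norm $\lambda^{-r}$. Section 4 uses this matrix to obtain a lower bound for arbitrary efficient algorithms.

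## 3. A FASTER ALGORITHM FOR SMALL BLOCKS

Algorithm 1 costs more than one direct solution of the least-squares problem. For small $k$, it is enough to apply it to small groups of columns. We find these groups by a block form of simultaneous orthogonal matching pursuit [TGS06].

**Theorem 3.** *Let $A$ have integer entries of at most $\beta$ bits. Suppose that we are given $k$ and a power $\lambda$ of $\frac12$ with $\lambda\le\lambda_k$. A randomized algorithm runs in time*
$$(\operatorname{nnz}(A)+n^2)\,(2/\lambda)^{O(\ell^2)}\operatorname{poly}(\beta,\log m)$$
*and, with probability at least $1-1/n$, returns a paving of width at most $k$ and rate at least $(\lambda/144)^{5\ell^2}$.*

Put
$$\theta=(\lambda/144)^{2\ell^2},\qquad \eta=\frac{\theta}{3k},\qquad r=\lceil k^3/\eta^2\rceil,\qquad w=(r+2)k .$$
Let $S$ be a $q\times m$ matrix of independent random signs, scaled by $q^{-1/2}$. On a fixed subspace of dimension at most $w$, it preserves squared norms within a factor $2$ with probability at least $1-\delta$, once $q\ge C(w+\log(1/\delta))$ for an absolute constant $C$ [Ver18, Theorem 4.6.1].

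A union bound over sets of columns shows that $q=O(w\log n)$ suffices for the following event to have probability at least $1-1/n$. With $B=SA$,
$$\tfrac12\|Ax\|^2\le\|Bx\|^2\le2\|Ax\|^2\quad\text{for all $x$ with at most $w$ nonzero entries.}\tag{7}$$
Write $\Pi_W$ for the orthogonal projector onto the range of $B_W$.

**Algorithm 2** (Local merging). Compute $B$, and let $Q$ consist of single columns. Perform the following pass $k$ times.

1. For each $\sigma\in Q$:
   - (a) Set $W=\emptyset$. While some block $\rho\ne\sigma$ of $Q$ has $\|\Pi_\rho(I-\Pi_W)\Pi_\sigma\|_F>\eta/k$, add its columns to $W$.
   - (b) Run Algorithm 1 on $B_{\sigma\cup W}$ with parameter $\lambda/4$, and record the resulting blocks.
2. Replace $Q$ by its finest coarsening that splits no recorded block.

*Proof (of Theorem 3).* Assume (7). Fix a paving $P$ of $A$ with width at most $k$ and rate at least $\lambda$. On any set of at most $w$ columns, $B$ has full column rank, and the restriction of $P$ has rate at least $\lambda/4$ for $B$.

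*Step 1: $Q$ always refines $P$.* Suppose that this holds at the start of a pass. Let $R=(I-\Pi_W)\Pi_\sigma$. Initially $\|R\|_F^2\le k$. Adding $\rho$ to $W$ decreases $\|R\|_F^2$ by
$$\|\Pi_{W\cup\rho}R\|_F^2\ge\|\Pi_\rho R\|_F^2>\eta^2/k^2 .$$
So at most $r$ blocks are added, and every computation in the pass involves at most $w$ columns. By Theorem 2, each paving computed in step 1(b) refines the restriction of $P$ and has rate at least $\theta$ for its submatrix of $B$. Hence the new $Q$ refines $P$.

*Step 2: an unchanged block is well paved.* Suppose that a pass leaves $Q$ unchanged inside $\tau\in P$. We claim that
$$\|Bx\|\ge\eta\max_{\sigma\in Q}\|Bx_\sigma\|\quad\text{for all $x$ supported on }\tau.\tag{8}$$
If not, scale a counterexample so that the maximum equals $1$. Let it be attained at $\sigma$, and note that $\|Bx\|<\eta$. Let $W$ be the set found for $\sigma$, and put $u=(I-\Pi_W)Bx_\sigma$. Then $\|u\|\le1$. The stopping rule gives $\|\Pi_\rho u\|\le\eta/k$ for every block $\rho\ne\sigma$. Therefore
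$$\|u\|^2=\langle u,Bx_\sigma\rangle=\langle u,Bx\rangle-\sum_{\rho\subseteq\tau,\ \rho\ne\sigma}\langle\Pi_\rho u,Bx_\rho\rangle\le2\eta .$$

We can write $u=Bz$, where $z$ is supported on $\sigma\cup W$ and $z_\sigma=x_\sigma$. Let $Q_\sigma$ be the paving computed for $B_{\sigma\cup W}$. Because the pass does not enlarge $\sigma$, this set is a union of at most $k$ blocks of $Q_\sigma$. Thus
$$1=\|Bz_\sigma\|^2\le k\sum_{\rho\in Q_\sigma}\|Bz_\rho\|^2\le\frac k\theta\|Bz\|^2\le\frac{2k\eta}\theta=\frac23 .$$
This contradiction proves (8).

*Step 3: the final rate.* At most $k-1$ passes can change $Q$ inside a given $\tau\in P$. So (8) holds during some pass. The final paving $\widehat Q$ is a coarsening of the paving $Q$ in that pass. For $x$ supported on $\tau$, the triangle inequality gives
$$\sum_{\rho\in\widehat Q}\|Bx_\rho\|^2\le\Bigl(\sum_{\sigma\in Q}\|Bx_\sigma\|\Bigr)^2\le\frac{k^2}{\eta^2}\|Bx\|^2 .$$
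Passing from $B$ to $A$ by (7) costs a factor $4$. Summing over $\tau$ and using $\lambda(P)\ge\lambda$, we obtain
$$\lambda(\widehat Q)\ge\frac{\lambda\eta^2}{4k^2}=\frac{\lambda\theta^2}{36k^4}\ge(\lambda/144)^{5\ell^2}.$$

*Step 4: running time.* The algorithm is unaffected by the scale of $B$, so it may use the integer matrix $q^{1/2}B$. Computing this matrix takes $O(q\operatorname{nnz}(A))$ additions.

There are at most $k(r+1)n^2$ comparisons in step 1(a), and at most $kn$ calls to Algorithm 1. Each is an exact rational computation on at most $w$ columns of length $q$, and takes time $\operatorname{poly}(w,\beta,\log m)$. Finally, $w=(2/\lambda)^{O(\ell^2)}$.

The algorithm aborts if a block exceeds size $k$ or a submatrix it uses is rank deficient. The time bound therefore also holds when (7) fails. ■

Combining this with Theorem 1 gives a solver that is not told the paving.

**Corollary 2.** *Under the hypotheses of Theorem 3, suppose that $\lambda$ is fixed, $k=\exp(o(\sqrt{\log n}))$, and $\beta,\log m\le n^{o(1)}$. Let $0<\varepsilon\le\frac12$. With probability at least $1-1/n$ over the sketch, Algorithm 2 followed by RBGS in exact arithmetic achieves*
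$$\mathbb E\|A(x_t-x_*)\|^2\le\varepsilon\|A(x_0-x_*)\|^2$$
*in $(\operatorname{nnz}(A)+n^2)\,n^{o(1)}\log(1/\varepsilon)$ expected operations.*

## 4. HARDNESS OF CHOOSING THE PAVING

### 4.1. Main result

**Theorem 4.** *There is a reduction that takes a 3SAT formula of size $N$, an integer $d\ge2$ and a rational $K>1$, and produces a nonsingular rational $n\times n$ matrix $A$ with the following properties.*

1. *If the formula is satisfiable, some paving into two blocks of size $n/2$ has rate at least $2/(1+K^2)$.*
2. *If the formula is unsatisfiable, every paving of width at most $0.99n$ has rate at most*
$$9\min\bigl\{K^{-2\sqrt d},\,(K/2)^{-2d}\bigr\}.\tag{9}$$

*The dimension satisfies $n\le N^{O(\log d)}d^{O(d)}$ and does not depend on $K$. The running time is polynomial in this bound and the bit length of $K$.*

The proof uses three published results. The *degree* of a function on $\{0,1\}^r$ is the degree of its multilinear representation. We identify points of a cube with sets.

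**Label cover** [ALM+98, Raz98]. An instance consists of a bipartite graph $(U,V,E)$ without isolated vertices and maps $\pi_e:[L]\to[L']$ for $e\in E$. A labeling $c$ satisfies $e=(u,v)$ if $\pi_e(c(u))=c(v)$. For $0<\delta<\frac12$, a 3SAT formula of size $N$ can be converted in time $N^{O(\log(1/\delta))}$ into an instance with $L,L'\le\delta^{-O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a $\delta$ fraction of them.

**Block sensitivity** [NS94]. If $g$ is Boolean and $g(\emptyset)=0$, then $g$ equals $1$ on at most $2\deg(g)^2$ pairwise disjoint sets.

**Spectral sensitivity** ([Hua19], in the form stated in [ABK+21]). Let $\Gamma_f$ be the adjacency matrix of the cube edges on which a Boolean function $f$ changes value. Then $\lambda_{\max}(\Gamma_f)\ge\sqrt{\deg f}$.

The encoding and decoding of labels follow the usual pattern of reductions for promise constraint satisfaction, as in [AGH17]. The connection with pavings is supplied by the matrix (6).

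**Lemma 3.** *Let $f:\{0,1\}^r\to\{0,1\}$, let $F=\operatorname{diag}(1-2f)$, and put $\gamma=\|G_rFG_r^{-1}\|$. If $f$ is constant or a single coordinate, then $\gamma\le K$. If $f$ has degree $j\ge1$, then*
$$\gamma\ge\max\{K^{\sqrt j},(K/2)^j\}.$$

*Proof.* The characters $\chi_T(z)=(-1)^{\sum_{i\in T}z_i}$ are orthogonal and satisfy $G_r\chi_T=K^{|T|}\chi_T$. If $f(z)=z_i$, then $F$ exchanges $\chi_T$ and $\chi_{T\triangle\{i\}}$, so $\gamma=K$. If $f$ is constant, then $\gamma=1$.

Now let $\deg f=j\geq1$. The multilinear representation of $f$ has integer coefficients. Substituting $z_i=(1-\chi_{\{i\}})/2$ shows that $1-2f$ has a coefficient of magnitude at least $2^{-j}$ on some $\chi_T$ with $|T|=j$. Applying $G_rFG_r^{-1}$ to the constant vector gives $\gamma\ge(K/2)^j$.

For the other bound, $FG_r^2F\preceq\gamma^2G_r^2$. The matrix logarithm is operator monotone, so
$$F(\log G_r)F-\log G_r\preceq(\log\gamma)I .$$
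If $\Gamma$ is the adjacency matrix of the cube, then $\log G_r=\frac12(\log K)(rI-\Gamma)$. The left side above thus equals
$$\tfrac12(\log K)(\Gamma-F\Gamma F)=(\log K)\Gamma_f .$$
The spectral sensitivity bound gives $\gamma\ge K^{\sqrt j}$. ■

*Proof (of Theorem 4).* Take a label cover instance with $\delta=1/(2d^4)$.

*Step 1: the columns.* For each edge $e$, order $[L]$ so that every fiber of $\pi_e$ is an interval. Call the intervals of this order, including the empty one, *$e$-intervals*.

For each $e=(u,v)$ and each ordered tuple $(I_1,\dots,I_{2d})$ of pairwise disjoint $e$-intervals, create a *gadget*, which is a copy of $G_{2d}$. Give its column $z\in\{0,1\}^{2d}$ the *name*
$$\Bigl(u,\ \bigcup_{i:\,z_i=1}I_i\Bigr).$$
In particular, $(u,T)$ occurs as a name whenever $|T|\le2d$. So do $(u,[L])$ and $(u,\pi_e^{-1}(T))$ for $|T|<d$.

Let $n_0\le|E|(L^2+1)^{2d}4^d$ be the number of gadget columns. Add $n_0$ *free* columns and two sets $Z_0,Z_1$ of $99n_0$ columns each. Then $n=200n_0\le N^{O(\log d)}d^{O(d)}$. Let $G$ be the direct sum of the gadgets and an identity matrix on the added columns. Its singular values lie in $[1,K^{2d}]$.

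*Step 2: the matrix.* Form the smallest equivalence relation on the columns that makes the following identifications.

- Columns with the same name are equivalent.
- For edges $e=(u,v)$ and $e'=(u',v)$ and each $T\subseteq[L']$ with $|T|<d$, the names $(u,\pi_e^{-1}(T))$ and $(u',\pi_{e'}^{-1}(T))$ are equivalent.
- All columns of $Z_0$ and all names $(u,\emptyset)$ are equivalent.
- All columns of $Z_1$ and all names $(u,[L])$ are equivalent.

Put $\varepsilon=K^{-4d}/n$. Let $R$ be block diagonal with respect to the equivalence classes, with block $I-(1-\varepsilon)J/|C|$ on a class $C$. Here $J$ is the all-ones matrix of order $|C|$. Define $A=GR$.

This matrix has two useful properties. First, suppose that a block $\tau$ of a paving splits a class $C$. Then $\|A\mathbf 1_C\|^2\le K^{4d}\varepsilon^2n$. The component of $\mathbf 1_{C\cap\tau}$ orthogonal to $\mathbf 1_C$ has squared norm at least $\frac12$ and is fixed by $R$. Hence $\|A\mathbf 1_{C\cap\tau}\|^2\ge\frac12$. The rate of the paving is therefore at most $2K^{-4d}/n$, which is below (9).

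Second, suppose that $\tau$ is a union of classes. Then $F=\operatorname{diag}(\mathbf 1-2\mathbf 1_\tau)$ commutes with $R$, and
$$\nu(\mathbf 1-2\mathbf 1_\tau)=\|GFG^{-1}\|.\tag{10}$$
The right side can be evaluated gadget by gadget using Lemma 3.

*Step 3: satisfiable formulas.* Let $c$ satisfy every edge. Let $\tau$ consist of $Z_1$, all columns named $(u,T)$ with $c(u)\in T$, and enough free columns to make $|\tau|=n/2$. This set is a union of classes. On each gadget, its indicator is zero or a single coordinate.

By Lemma 3 and (10), $\nu(\mathbf 1-2\mathbf 1_\tau)\le K$. The parallelogram law gives
$$\|Ax_\tau\|^2+\|Ax_{\tau^c}\|^2=\tfrac12\|Ax\|^2+\tfrac12\|A(x_\tau-x_{\tau^c})\|^2\le\frac{1+K^2}{2}\|Ax\|^2 .$$
This proves property 1.

*Step 4: a good paving gives polynomials of low degree.* Let $P$ have width at most $0.99n$ and rate exceeding (9). We will construct a labeling that satisfies at least a $\delta$ fraction of the edges, which proves property 2.

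By Step 2, $P$ splits no class. Let $\tau$ be its block containing $Z_1$. The classes of $Z_0$ and $Z_1$ together have more than $0.99n$ columns, so $\tau$ is disjoint from $Z_0$. By (3),
$$\nu(\mathbf 1-2\mathbf 1_\tau)\le3\lambda(P)^{-1/2}<\max\{K^{\sqrt d},(K/2)^d\}.$$
By (10) and Lemma 3, the indicator of $\tau$ has degree less than $d$ on every gadget.

Let $f_u(T)$ be the value of this indicator at the name $(u,T)$. Let $g_u$ be the unique multilinear polynomial on $\{0,1\}^L$ of degree less than $d$ that agrees with $f_u$ on all sets of size less than $d$.

We claim that $g_u(T)=f_u(T)$ for every name $(u,T)$, and we use induction on $|T|$. Suppose that $|T|\ge d$. For some edge $e$ at $u$, the set $T$ is a union of at most $2d$ disjoint $e$-intervals. By subdividing, we can write it as a union of $j$ nonempty disjoint $e$-intervals $I_1,\dots,I_j$, where $d\le j\le2d$. Padding with empty intervals gives a gadget.

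The function
$$z\longmapsto(f_u-g_u)\Bigl(\bigcup_{i:\,z_i=1}I_i\Bigr),\qquad z\in\{0,1\}^j,$$
therefore has degree less than $d$. By induction, it vanishes except possibly at $(1,\dots,1)$. It is thus a multiple of $z_1\cdots z_j$, and since $j\ge d$ it is zero. This proves the claim.

The function $g_u^2-g_u$ has degree at most $2d-2$ and vanishes on all sets of size at most $2d$. Hence it is zero, and $g_u$ is Boolean. Also $g_u(\emptyset)=0$ and $g_u([L])=1$.

*Step 5: decoding.* A nonzero multilinear polynomial of degree less than $d$ is nonzero on some set of size less than $d$. Consequently, every minimal set on which $g_u=1$ has size less than $d$.

Choose a maximal family of pairwise disjoint such sets, and let $C_u$ be its union. The block sensitivity bound gives $|C_u|\le2d^3$. By maximality, $C_u$ meets every set on which $g_u=1$.

For $v\in V$, choose an edge $e=(u,v)$. The function $T\mapsto g_u(\pi_e^{-1}(T))$ has degree less than $d$ and equals $1$ at $[L']$. So it equals $1$ at some set $T_v$ with $|T_v|<d$. The identifications in Step 2 imply that
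$$g_{u'}(\pi_{e'}^{-1}(T_v))=1\quad\text{for every edge }e'=(u',v).$$
Hence, for every such edge, some element of $C_{u'}$ is mapped into $T_v$ by $\pi_{e'}$.

Label each $u$ uniformly from $C_u$ and each $v$ uniformly from $T_v$, independently. Every edge is satisfied with probability at least $1/(2d^4)=\delta$. Some labeling therefore satisfies at least a $\delta$ fraction of the edges. ■

### 4.2. Interpreting the Result

The following consequences hold even though the algorithm is allowed almost twice the width of the paving with which it competes.

**Corollary 3.**

1. *For each fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish $\lambda_{n/2}\ge1-\varepsilon$ from $\lambda_{0.99n}\le\varepsilon$.*
2. *Fix positive integers $a$ and $p$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm always returns a paving of width at most $0.99n$ and rate at least $2^{-n^a}\lambda_{n/2}^{\,p}$.*
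3. *There is an absolute constant $c>0$ such that statement 2 holds with $p=c\log n/\log\log n$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.*

*Proof.* For statement 1, choose a fixed $K$ close to $1$, and then a fixed $d$ that makes (9) at most $\varepsilon$.

For the other statements, take $K=2^{n^a+4}$ and $d\ge2p+1$. On a satisfiable instance, the supposed algorithm returns a paving of rate at least
$$2^{-n^a}K^{-2p}=16K^{-2p-1}\ge16K^{-d}.$$
On an unsatisfiable instance, the rate is at most $9(K/2)^{-2d}\le9K^{-d}$. One semidefiniteness test distinguishes these cases.

A constant $d$ proves statement 2. For statement 3, take $d=\lceil\log_2N\rceil$. Then $n=N^{O(\log\log N)}$ and $\log n/\log\log n=O(d)$. So $d\ge2p+1$ when $c$ is small and $N$ is large. ■

Statement 1 shows that, unless P = NP, no positive guarantee can depend on $\lambda_k$ alone. Statement 3, with $k=n/2$, shows under its assumption that the exponent in Corollary 1 cannot be lowered to $o(\log k/\log\log k)$. This remains true if a further factor $2^{-n^a}$ is conceded.

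## 5. FUTURE DIRECTIONS

The first problem is to close the gap between the two exponents. One factor of $\ell$ in Lemma 2 counts the replacements, and the other comes from taking powers of fractional separators. If the separators are zero-one vectors, then $y^\ell=y$, and the same proof gives a rate of $(\lambda/k)^{O(\log k)}$. We do not know whether fractional separators really require more.

The second problem concerns the running time in Theorem 3. Its $n^2$ term comes from comparing every block with every other block. It would be useful to remove this term for sparse matrices.

Finally, Algorithm 1 relies on the fact that a block of a partition defines a bounded coordinate projection, as in (3). Overlapping blocks need not have this property. Our results do not say how well one can compete with the best family of overlapping blocks.
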